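\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\opt}{opt}

\title{A Short Proof that VCG is Efficient under DSL Sybil Attacks:\\ The Case of Random Ties or Coarse Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the VCG combinatorial auction, a bidder may profit from using several names, and welfare may suffer. Gafni and Tennenholtz state that discrete VCG still maximizes welfare, for general valuations, if every bidder plays a DSL (distinguishable safety level) strategy. We give a short proof built on one operation: raising a rival's bid for the set of all items. It applies to pure strategies under either of two conventions:
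\begin{itemize}
\item Ties are broken at random, and every tied allocation has positive probability.
\item Ties are broken by a fixed rule, and each bidder bids on the valuation grid while regarding finer bids by others as possible. The original argument tacitly uses such a gap between the grids.
\end{itemize}
Some convention is necessary: for a natural fixed rule and a common bid grid, we show that the statement is false. We also show that the truthful bid need not be DSL, contrary to a claim in the original proof, and that DSL strategies nevertheless exist under random ties.
\end{abstract}

\section{Introduction}

Suppose that a bidder may enter an auction under any number of names, but knows nothing about the competing bids. Splitting her bid can lower her payment. It can also make her overpay, or lose a bundle that she would have won. Gafni and Tennenholtz \cite{GT} had the insight that a cautious bidder will only use attacks that leave the allocation efficient. This note gives a shorter proof of their theorem, and makes explicit what it requires of tie-breaking.

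\subsection{Caution under Uncertainty}

The max-min criterion says little about auctions, since all bids that never lose money have the same worst case, zero. The discrimin order (see Dubois and Fortemps \cite{DF}) refines it by comparing two actions only in the states where their payoffs differ. Actions that are maximal in this order are called DSL in \cite{GT}.

\subsection{Sybil Attacks on VCG and the Earlier Proof}

Yokoo, Sakurai and Matsubara \cite{YSM} showed that VCG is vulnerable to false names. Such attacks are unprofitable when the combined bid of the opponents is submodular \cite{LLN}. Sher \cite{Sher} studies optimal attacks against known bids, and Gafni, Lavi and Tennenholtz \cite{GLT} give a Bayesian analysis.

The only earlier proof of the DSL welfare theorem that we know of is the original one \cite[Theorem 4.2]{GT}. It sorts attacks into overbidding, underbidding and exact-bidding ones. It excludes the first two kinds using an additive competitor tailored to a misreported bundle $S$, together with a computation of the payment of each identity.

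That competitor takes the midpoint between the true and the reported value of $S$, and spreads it evenly over the items of $S$. The resulting prices are sure to lie on the bid grid when the attacker bids on the coarser grid of valuations, but not in general. The competitor may also fail to expose an overbid. Suppose that an agent values every nonempty subset of two items at $4$, and reports $4$ for each item and $5$ for the pair. Against a price of $2.25$ per item, she wins a single item at a profit.

\subsection{Our Results}

Section~\ref{sec:dsl} recalls the DSL notion. In Section~\ref{sec:main} we prove that pure DSL strategies give optimal welfare for general valuations, under random ties or under a fixed rule with coarse bids. The idea is that a rival who offers the current optimal welfare for all the items turns VCG into a pay-as-bid auction. We need no classification of attacks, no competitor tailored to a bundle, and no payment computation beyond one inequality.

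From \cite{GT} we keep the comparison with the truthful bid, and the observation that a grid separates its positive payoffs from zero. Writing a VCG payment as the bid minus a discount is standard (see, e.g., \cite{AM}). Editing the rivals' bids so as to overcharge or block a manipulator is also a familiar technique; Eliaz and Gonen \cite{EG} use it for greedy auctions.

The main proof does not depend on the appendices. Appendix~\ref{app:exist} refutes the claim that the truthful bid is always DSL \cite[Claim 4.6]{GT}, and proves by another route that DSL strategies exist under random ties. Appendix~\ref{app:ties} explains why our theorem carries a convention that the statement in \cite{GT} does not. Without one the statement is false, even for a rule that favors larger bundles, as \cite{GT} assumes.

\section{DSL: Definition}
\label{sec:dsl}

Fix an agent and her type, and let $u(a,s)$ be her utility from action $a$ in nature state $s$. As in \cite[Section 4]{GT}, all actions are pure.

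\begin{definition}
Let $D(a,a')=\{s: u(a,s)\neq u(a',s)\}$. The action $a'$ \emph{beats} $a$ if this set is nonempty and
\[
\inf_{s\in D(a,a')}u(a',s)>\inf_{s\in D(a,a')}u(a,s).
\]
An action is \emph{DSL} if no action beats it. A strategy is DSL if it selects a DSL action for every type. An action is \emph{safe} if its utility is nonnegative in every state.
\end{definition}

\section{Main Result: Optimal Welfare under False-name Attacks}
\label{sec:main}

\begin{definition}
There are $n\ge2$ agents and a set $M$ of $m\ge 1$ items. Fix $\epsilon>0$ and let $\delta=\epsilon/(2\cdot m!)$, so that $\epsilon>m\delta$. A \emph{bid} assigns a nonnegative multiple of $\delta$ to each subset of $M$, and $0$ to the empty set. It is \emph{coarse} if all its values are multiples of $\epsilon$. A \emph{valuation} is any coarse bid, monotone or not. An agent's action is a nonempty finite list of bids, and so is the nature state that she faces. The zero bid represents abstention.

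An \emph{allocation} $\alpha$ for a list of bids $\mathbf c$ partitions $M$ into possibly empty bundles $\alpha_j$, one for each bid. Its \emph{observed welfare} is $\sum_j c_j(\alpha_j)$. We write $\opt(\mathbf c)$ for the largest observed welfare, and call an allocation that attains it a \emph{maximizer}. VCG chooses a maximizer $\alpha$ and charges bid $j$ the amount $c_j(\alpha_j)-d_j$, where
\[
d_j=\opt(\mathbf c)-\opt(\mathbf c_{-j})
\]
is its \emph{discount}.\footnote{This is the usual Clarke payment. The formula printed in \cite{GT} does not remove bid $j$ from the optimization. Read literally, it would sell a single item at the first price, so we take the usual rule to be intended.} Agent $i$ receives the union $A_i$ of the bundles of her bids. Her utility is $v_i(A_i)$ minus their payments. The \emph{real welfare} is $\sum_i v_i(A_i)$.
\end{definition}

We allow either of the following conventions.
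\begin{itemize}
\item[(R)] \emph{Random ties.} Every maximizer is chosen with positive probability, and utilities are expectations.
\item[(C)] \emph{Coarse bids.} The chosen maximizer is a function of the set of maximizers, for example the first one in any fixed order. Actions consist of coarse bids, while nature states range over all bids.
\end{itemize}

\begin{theorem}
\label{thm:main}
Assume (R) or (C). For any valuations, if every agent plays a DSL action, with any number of false names, then every allocation that VCG may choose maximizes the real welfare.
\end{theorem}

\begin{proof}
We show that a DSL agent bids her true value for what she wins, and that replacing her action by the truthful bid leaves $\opt$ unchanged. We then make this replacement for one agent at a time.

Consider an agent with valuation $v$, an action $\mathbf b$ and a state $s$, and put
\[
N=\opt(s),\qquad W=\opt(\mathbf b,s),\qquad T=\opt(v,s).
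\]
Adding bids cannot lower $\opt$, so $N\le W$ and $N\le T$. If a maximizer $\alpha$ for $(\mathbf b,s)$ gives the agent the set $A$, call $g=v(A)-\sum_j b_j(\alpha_j)$ its \emph{gap}. Merging her bundles gives an allocation for $(v,s)$ with observed welfare $W+g$, so
\begin{equation}\label{eq:gap}
g\le T-W.
\end{equation}
Her utility at $\alpha$ is $g$ plus her discounts. Each discount lies in $[0,W-N]$, and only the at most $m$ bids that win an item can have a nonzero one. Hence
\begin{equation}\label{eq:util}
g\ \le\ \text{utility at }\alpha\ \le\ g+m(W-N).
\end{equation}
The truthful bid has gap $0$ and a single discount, so
\begin{equation}\label{eq:truth}
u(v,s)=T-N\in\{0,\delta,2\delta,\dots\}.
\end{equation}

For a multiple $t$ of $\delta$, form the state $s^t$ by taking the first bid $c$ of $s$ and replacing $c(M)$ by $\max\{c(M),t\}$. This affects only the allocation $\omega$ that gives everything to $c$, whose gap is $0$. So each of $N,W,T$ is replaced by its maximum with $t$.

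Now assume that $v$ does not beat $\mathbf b$, as is the case when $\mathbf b$ is DSL. Since $v$ is safe by \eqref{eq:truth}, and a safe action beats every unsafe one, $\mathbf b$ is safe.

\begin{claim}\label{clm:one}
$T\le W\implies T=W$, and $g=0$ at every maximizer that VCG may choose.
\end{claim}

\begin{proof}
Every maximizer has $g\le T-W\le0$, so it suffices to show that $g\ge0$ at those that may be chosen.

Under (R), pass to $s^W$. Its maximizers are the old ones and $\omega$, and by \eqref{eq:util} the utility at each equals its gap. No gap is positive and each has positive probability, so safety forces all of them to be $0$.

Under (C), pass to $s^{W-\delta}$. The maximizers are unchanged, so VCG makes the same choice. Safety and \eqref{eq:util} give $g\ge-m\delta>-\epsilon$, and $g$ is a multiple of $\epsilon$.
\end{proof}

\begin{claim}\label{clm:two}
$T\le W$ in every state under (R), and in every state of coarse bids under (C).
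\end{claim}

\begin{proof}
Suppose that $W<T$, and pass to $s^{T-\delta}$, where $N$ and $W$ both become $T-\delta$. There $v$ earns $\delta$. By \eqref{eq:gap} and \eqref{eq:util}, $\mathbf b$ earns at most $\delta$ at every maximizer, and $0$ at the maximizer $\omega$. Moreover, $\omega$ has positive probability: under (C) it is the only maximizer, because $W\le T-\epsilon<T-\delta$. So $\mathbf b$ earns less than $\delta$ in a state of $D(\mathbf b,v)$.

Since $v$ does not beat $\mathbf b$, it too earns less than $\delta$ in some state $s'\in D(\mathbf b,v)$. By \eqref{eq:truth}, the optima in $s'$ satisfy $T'=N'\le W'$. Claim~\ref{clm:one} gives $W'=N'$ and $g=0$, so by \eqref{eq:util} both actions earn $0$ in $s'$. This contradicts $s'\in D(\mathbf b,v)$.
\end{proof}

Finally, let $\mathbf b_1,\dots,\mathbf b_n$ be DSL actions. By the two claims, every agent has gap $0$ in the chosen allocation, so its real welfare is $\opt(\mathbf b_1,\dots,\mathbf b_n)$. The claims also give $W=T$ for agent $i$ in the state $(v_1,\dots,v_{i-1},\mathbf b_{i+1},\dots,\mathbf b_n)$. Therefore
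\[
\opt(\mathbf b_1,\dots,\mathbf b_n)=\opt(v_1,\mathbf b_2,\dots,\mathbf b_n)=\dots=\opt(v_1,\dots,v_n),
\]
which is the optimal real welfare.
\end{proof}

\section{Discussion and Future Directions}

The proof asks little of the bid space. The factorial grid is unnecessary: $\delta=\epsilon$ suffices under (R), and $\delta=\epsilon/(m+1)$ suffices under (C). Raising $c(M)$ preserves monotonicity, so the proof also applies when all bids and valuations must be monotone. Nonzero values on the empty set, which \cite{GT} does not explicitly exclude, are covered too. Subtracting a constant from a bid changes neither maximizers nor payments, subtracting one from a valuation shifts all utilities equally, and we never used that bids are nonnegative.

With coarse bids, the tie-breaking rule may even be arbitrary (randomized, or dependent on the bids), provided that valuations are monotone or that nature may bid on the empty set. Indeed, if $W>T$, then every maximizer has $g\le-\epsilon$, and the agent loses money in $s^{W-\delta}$. So $W\le T$ in all states. This is enough for Claim~\ref{clm:two}: in $s'$ it gives $W'=N'=T'$, so $\mathbf b$ earns at most $0$, and by safety exactly $0$. The final chain of equalities thus still holds. Next, suppose that the agent's bids total $\beta$ on the set $A$ that she wins. Apply $W\le T$ to a single rival who bids a large $H$ for $M\setminus A$ and $0$ otherwise, or to the zero bid if $A=M$ and $v$ is monotone. This gives $\beta\le v(A)$, so the real welfare is at least the observed welfare.

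We leave three questions open:
\begin{itemize}
\item Which fixed tie-breaking rules give optimal welfare when agents and nature share one grid?
\item What welfare is guaranteed when agents play mixed DSL strategies?
\item For which valuations is the truthful bid DSL?
\end{itemize}

\appendix

\section{Existence of DSL Strategies}
\label{app:exist}

In \cite{GT}, existence is derived from the claim that the truthful bid is DSL. That claim fails under every tie-breaking rule.

\begin{example}
\emph{The truthful bid need not be DSL.} Let $M=\{x,y\}$, $\epsilon=1$ and $\delta=1/4$, with $v(x)=v(y)=2$ and $v(M)=3$. Let $b_1$ bid $2$ for every nonempty set, and let $b_2$ bid $1$ for every set containing $y$ and $0$ otherwise. The best split of any set $S$ between these bids totals $v(S)$. So $\mathbf b=(b_1,b_2)$ always has $g=0$ and $W=T$, and it earns $d_1+d_2$.

An allocation without $b_1$ either gives $b_2$ nothing, and is worth at most $N$, or gains at least $1$ when the bundle of $b_2$ is handed to $b_1$. Hence $d_1\ge\min\{T-N,1\}$. If $T=N$, both actions earn $0$. If $T-N=\delta$, then $\mathbf b$ earns either $\delta$, like $v$, or at least $2\delta$. If $T-N\ge2\delta$, it earns at least $2\delta$. Thus $\mathbf b$ earns at least $2\delta$ throughout $D(\mathbf b,v)$. Against a single rival who bids $3-\delta$ for $M$ and $0$ otherwise, $v$ earns $\delta$ and $\mathbf b$ earns $2\delta$. So $\mathbf b$ beats $v$.
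\end{example}

A footnote in \cite{GT} suggests proving existence by finiteness instead, and we carry this out. The first step, acyclicity of the discrimin order, is well known for finitely many states (see \cite{DF}).

\begin{lemma}\label{lem:acyclic}
In a sequence of actions, each of which beats the previous one, no utility function $u(a,\cdot)$ occurs twice.
\end{lemma}

\begin{proof}
If $a'$ beats $a$, let $\ell=\inf_{s\in D(a,a')}u(a',s)$. Then $\min\{u(a',s),\ell\}\ge\min\{u(a,s),\ell\}$ for all $s$, strictly for some $s$. The weak inequality remains true when $\ell$ is lowered. Suppose that a utility function occurs twice, and truncate all utilities at the least $\ell$ among the steps between the two occurrences. Along these steps the truncated utility never falls in any state, and at one step it rises in some state. This is a contradiction.
\end{proof}

\begin{proposition}
Under (R), every valuation has a DSL action.
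\end{proposition}

\begin{proof}
Start from $v$, and keep moving to an action that beats the current one for as long as possible. By Lemma~\ref{lem:acyclic}, $v$ beats no action on this path. By Claims~\ref{clm:one} and~\ref{clm:two}, each such action has $W=T$ and $g=0$ in all states, so it earns the sum of its discounts. Taking the zero bid as the state shows that its bids never exceed $\max_S v(S)$, so they come from a finite set. Since at most $m$ bids win, copies of a bid beyond the first $m+1$ do not affect the sum of the discounts. Only finitely many utility functions can therefore occur. By Lemma~\ref{lem:acyclic} the path ends, and its last action is DSL.
\end{proof}

\section{Fixed Tie-breaking on a Common Grid}
\label{app:ties}

List the bids in the order of their agents, and fix an order on the items. The \emph{lexicographic rule} favors large bundles by keeping only the maximizers with the fewest winning bids. Among these, it gives the first item to the earliest possible bid, then the second item, and so on. This appendix uses that rule, and actions need not be coarse. Recall that \eqref{eq:gap}--\eqref{eq:truth} hold for all actions.

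\begin{lemma}\label{lem:lex}
Let $\mathbf a$ be a safe action for the valuation $v$.
\begin{itemize}
\item[(a)] On any partition of a set $S$, the bids of $\mathbf a$ total at most $\max v+m\delta$. If $S\ne M$, they total at most $v(S)+m\delta$.
\item[(b)] Some safe DSL action has positive utility in every state in which $\mathbf a$ does.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The states $s$ and $s^{W-\delta}$ have the same maximizers, so safety, \eqref{eq:util} and \eqref{eq:gap} give $0\le g+m\delta\le T-W+m\delta$. For the first bound, let $s$ be the zero bid. For the second, let $s$ be a single bid of $H=\max v$ for $M\setminus S$ and $0$ otherwise, so that $T=H+v(S)$.

(b) An action that beats a safe action has positive utility wherever the two differ. It is thus safe, and positive wherever the other is. So it suffices to show that a path of such improvements from $\mathbf a$ ends. By (a), the bids of safe actions come from a finite set. A bid with $m+1$ identical earlier copies in the same action never wins, since an idle earlier copy could take its bundle. Deleting it changes neither the chosen allocation nor any discount. Hence safe actions have finitely many utility functions, and Lemma~\ref{lem:acyclic} applies.
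\end{proof}

The proof of (b) also works among coarse actions, so DSL strategies exist under (C) with this rule. When actions may use the whole bid grid, the welfare guarantee fails.

\begin{proposition}
Under the lexicographic rule, there are two agents with monotone valuations over three items, and DSL actions for them, for which VCG does not maximize the real welfare.
\end{proposition}

\begin{proof}
Let the items be $x,y,z$ in this order, with $\epsilon=1$ and $\delta=1/12$. Let $v_1(\{x,y\})=2$ and $v_1(M)=7$, and let $v_1$ be $0$ elsewhere. Let $v_2(x)=v_2(y)=4$, and let $v_2$ be $6$ on all other nonempty sets. The optimal real welfare is $8$, and it is attained only by giving $\{x,y\}$ to agent 1 and $z$ to agent 2. We find a DSL action of agent 2 that bids too little for $z$. Bid values that are not mentioned are $0$.

\emph{Step 1: a safe overbid.} Let agent 2 play $\mathbf a=(a_1,a_2)$, where $a_1(y)=4$ and $a_2(x)=2+\delta$. The gap is negative only if $a_1$ wins $\{y\}$ and $a_2$ wins $\{x\}$, and then it is $-\delta$. If the rule chooses such an allocation, then every maximizer has three winners. As $a_2$ is last in the list, every maximizer must then give it $x$. Its discount is therefore at least $\delta$, and so $\mathbf a$ is safe.

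Let $s^*$ consist of one bid, of $10$ for $\{z\}$ and $16$ for $M$. In this state $N=T=16$. The action $\mathbf a$ has $W=16+\delta$, gap $-\delta$ and two discounts of $\delta$, so it earns $\delta$. By Lemma~\ref{lem:lex}(b), some safe DSL action $\mathbf b_2$ has positive utility in $s^*$.

\emph{Step 2: $\mathbf b_2$ underbids on $z$.} At least two of its bids win in $s^*$, since otherwise it would earn at most $g+(W-N)\le T-N=0$. Its winning bids total at most $6+3\delta$, while $W\ge16$. So nature wins $\{z\}$, and two distinct bids $p,q$ of $\mathbf b_2$ satisfy $p(x)+q(y)\ge6$. By Lemma~\ref{lem:lex}(a), each term is at most $4+3\delta$, and hence each is at least $2-3\delta$. Every bid $r$ of $\mathbf b_2$ is distinct from $p$ or from $q$. Applying Lemma~\ref{lem:lex}(a) to $\{x,z\}$ or to $\{y,z\}$ gives $r(z)\le4+6\delta$.

\emph{Step 3: the outcome.} By Lemma~\ref{lem:lex}(b), agent 1 has a safe DSL action $\mathbf b_1$ that has positive utility wherever $v_1$ does. In the state $s=\mathbf b_2$ she has $T\ge7$. She also has $W\ge T-\delta$, since otherwise $v_1$ would earn $\delta$ in $s^{T-\delta}$ and $\mathbf b_1$ would earn $0$. Thus $\opt(\mathbf b_1,\mathbf b_2)\ge7-\delta$. On the other hand, an allocation that gives $\{x,y\}$ to agent 1 and $z$ to agent 2 has observed welfare at most
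\[
(2+3\delta)+(4+6\delta)=7-3\delta.
\]
So VCG does not choose it.
\end{proof}

\end{document}
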